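\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\floatname{algorithm}{Recipe}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\xs}{x^{\star}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Phase Transition of Tuning-Free Decoders for Linear Inverse Problems with Multiple Convex Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
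A convex program with $k$ prior constraints recovers a signal from about $\delta$ Gaussian measurements, where $\delta$ is the statistical dimension of its prior restricted cone. To write the program down, however, one must know the value of every prior at the unknown signal. This paper determines when the same phase transition can be reached efficiently without that knowledge. We give a polynomial-time recipe that learns weights for the priors from the measurements themselves. It succeeds with $(1+o(1))\delta$ measurements whenever $\kappa^2\log k=o(\delta)$, where $1/\kappa$ is the best rate at which all the normalized priors decrease along a common direction. The condition is necessary in the worst case: when $k$ is at least polylogarithmic and $\kappa^2\log k\ge\delta$, decoders with polynomially many oracle calls need on the order of $\kappa\sqrt{\delta\log k}$ additional measurements, and the recipe attains this order. For symmetric priors no condition is needed. One fixed decoder matches, for every signal in $\R^n$ and within $O((n\log n)^{2/3})$ measurements, every convex program with permutation-invariant priors, although it is told neither the priors nor their values. The same holds for orthogonally invariant priors on matrices. The recovery guarantees are stable under bounded noise.
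\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} a linear inverse problem, a signal has to be reconstructed from fewer linear measurements than it has entries. This is possible only if the signal is structured, and often it has several structures at once. An image may be sparse in several transforms, a tensor may have several low-rank unfoldings, and a sparse vector may have most of its support in a few regions.

The usual approach assigns a convex function, or prior, to each structure. One then minimizes one prior under constraints on the others, or minimizes a weighted sum of all of them. With Gaussian measurements, such programs pass abruptly from failure to success as the number of measurements grows.

This phase transition is well understood. In \cite{DT}, Donoho and Tanner located it for sparse recovery. In \cite{CRPW}, Chandrasekaran \textit{et al.} bounded it for general priors, and in \cite{ALMT}, Amelunxen \textit{et al.} identified it with the statistical dimension of a descent cone. In \cite{ZLL}, Zhang, Liu and Lei treated several prior constraints. They placed the transition at the statistical dimension of the prior restricted cone, and gave recipes to estimate it. Combinations of norms were analyzed in \cite{OJFEH,KSJ}, and optimal weights for particular problems were derived in \cite{KXAH,DJRV,SCL}.

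However, these thresholds describe programs that have been tuned with information about the signal. The constraints in \cite{ZLL} use the exact value of each prior at the signal, and the optimal weights in the other works depend on its norms, its sparsity profile or its distribution. Without such information, the parameters must be found from the data. In \cite{WARD}, Ward showed that a few held-out measurements suffice to choose among candidate reconstructions, but a grid of weights has size exponential in the number of priors. In \cite{KRFU,MMB}, message passing algorithms were tuned consistently for separable priors with a fixed number of parameters. Reweighting \cite{AS} and descent on the validation error \cite{FS} scale to many priors, but they are local methods for non-convex problems. The recent works \cite{LNN,SHARMA} study the statistical and computational cost of tuning from a collection of training instances, which is not available here. We know of no earlier polynomial-time method that provably reaches the tuned phase transition for a growing number of general convex priors.

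In this paper, we give such a method and find the limit of what is possible. Let $\delta$ be the statistical dimension of the prior restricted cone, $k$ the number of constraints, and $\kappa$ the condition number in Definition \ref{def:kappa}. Our decoder solves a sequence of weighted programs and corrects the weights after each one with a single new measurement. It needs $(1+o(1))\delta$ measurements if $\kappa^2\log k=o(\delta)$ (Theorem \ref{th:transition}). If this condition fails, then in the worst case no decoder with polynomially many evaluations of the priors reaches the transition (Theorem \ref{th:lower}). As an application, we obtain one decoder that competes simultaneously with all programs built from permutation-invariant priors (Theorem \ref{th:symmetric}). These include the two sparse recovery programs analyzed in \cite{ZLL}.

The main idea is as follows. If the values of the priors at the signal were known, one could raise the weight of each prior that is too large at the current solution. This is the classical multiplicative weights method \cite{PST,AHK}, and also the structured perceptron \cite{COLLINS}. We replace the unknown excess of each prior by its linearization at the current solution. The linearization still separates the current weights from the good ones, and it is linear in the signal, so a measurement can estimate it. The other tools are known: Gordon's inequality \cite{GORDON}, the one-bit estimator of Plan and Vershynin \cite{PV}, and Maurey's sampling argument \cite{PISIER}. The lower bound is set in the oracle model of Nemirovski and Yudin \cite{NY}.

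Section \ref{sec:problem} states the problem and Section \ref{sec:prelim} collects background. Section \ref{sec:main} contains the recipe and the upper and lower bounds. Section \ref{sec:examples} treats two families of priors, and Section \ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Problem Formulation}\label{sec:problem}

This section describes the measurements, the program that serves as a benchmark, and the information available to a decoder.

\subsection{Linear Inverse Problem}

We observe
\begin{equation}\label{eq:model}
y=A\xs+z,\qquad \|z\|_\infty\le\sigma,\qquad \|\xs\|\le R.
\end{equation}
The matrix $A\in\R^{m\times n}$ has independent standard normal entries and rows $a_1,\dots,a_m$. The signal $\xs$ and the noise $z$ are deterministic. The main case is $\sigma=0$. The bound $R$ will affect only the running time, and only logarithmically.

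\subsection{Convex Optimization Procedure}

The priors are convex functions $f_0,\dots,f_k:\R^n\to\R$, where $k\ge1$, scaled to be $1$-Lipschitz in the Euclidean norm. The benchmark is the noiseless program of \cite{ZLL}:
\begin{equation}\label{eq:oracle}
\min f_0(x)\quad\text{s.t.}\quad Ax=y,\quad f_i(x)\le f_i(\xs),\ i=1,\dots,k.
\end{equation}
We call the numbers $f_i(\xs)$ the \textit{levels}. For weights $\tau\in\R_+^{k+1}$, we write $F_\tau=\sum_i\tau_if_i$.

\subsection{Tuning-Free Decoders}

A \textit{decoder} is a possibly randomized algorithm that receives $A$, $y$, $\sigma$, $R$ and a failure probability $\zeta\in(0,1)$, and returns an estimate $\hat x$. It receives no levels and no weights. It accesses the priors through a first-order oracle, which returns the value and one subgradient of every $f_i$ at a query point. An \textit{instance} consists of the priors, their oracle, the signal and the noise. Running time counts oracle calls and operations on real numbers.

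\section{Preliminaries}\label{sec:prelim}

\subsection{Prior Restricted Cone and Statistical Dimension}

Following \cite{ZLL}, the \textit{prior restricted cone} is
\[
\cC=\{h:\ \text{there is } t>0 \text{ with } f_i(\xs+th)\le f_i(\xs)\text{ for all }0\le i\le k\}.
\]
Its statistical dimension is $\delta(\cC)=\E\dist^2(g,\cC^\circ)$, where $g\sim N(0,I_n)$ and $\cC^\circ$ is the polar cone. By \cite[Theorem 1]{ZLL}, program \eqref{eq:oracle} succeeds with probability at least $1-\zeta$ if $m\ge\delta(\cC)+\sqrt{8n\log(4/\zeta)}$, and fails with probability at least $1-\zeta$ if $m\le\delta(\cC)-\sqrt{8n\log(4/\zeta)}$. We also use the function that appears in \cite[Recipe 1]{ZLL}:
\[
J(\tau)=\E\dist^2\big(g,S(\tau)\big),\qquad S(\tau)=\sum_{i=0}^k\tau_i\,\partial f_i(\xs)=\partial F_\tau(\xs).
\]
Since $S(\tau)\subseteq\cC^\circ$, we always have $\delta(\cC)\le J(\tau)$.

\subsection{Condition Number of the Priors}

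\begin{definition}[Condition number]\label{def:kappa}
The condition number $\kappa\in[1,\infty]$ is the least number for which some unit vector $e$ satisfies $\ip{s}{e}\ge1/\kappa$ for all $s\in\bigcup_i\partial f_i(\xs)$. We set $\kappa=\infty$ if no finite number works.
\end{definition}

Thus every prior decreases at rate at least $1/\kappa$ in the direction $-e$. Finiteness of $\kappa$ is the assumption in \cite[Theorem 2]{ZLL} that no subdifferential contains the origin and that the descent cones have a common interior point. In that case, \cite[Lemma 2 and the proof of Theorem 2]{ZLL} give
\begin{equation}\label{eq:polar}
\cC^\circ=\bigcup_{\tau\in\R_+^{k+1}}S(\tau).
\end{equation}
For seminorms, the choice $e=\xs/\|\xs\|$ shows that $\kappa\le\max_i\|\xs\|/f_i(\xs)$.

\subsection{Gaussian Inequalities}

If $Z$ is a $1$-Lipschitz function of a standard normal vector, then $\operatorname{Var}Z\le1$ and $\P\{Z\le\E Z-u\}\le e^{-u^2/2}$ for $u\ge0$. We refer to these facts as Gaussian concentration.

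\begin{fact}[{\cite[Lemma 3.1]{GORDON}}]\label{fact:gordon}
Let $A\in\R^{m\times n}$, $g'\in\R^m$, $g\in\R^n$ and $g_0\in\R$ be independent and standard normal. Let $p$ be continuous on the unit sphere. Then, for every $u\in\R$,
\[
\P\Big\{\min_{\|h\|=1}\big[\|Ah\|+g_0+p(h)\big]\ge u\Big\}\ge\P\Big\{\min_{\|h\|=1}\big[\|g'\|-\ip gh+p(h)\big]\ge u\Big\}.
\]
\end{fact}

\subsection{Notations}

The symbol $\|\cdot\|$ denotes the Euclidean norm, and $\Pi_N$ is the projection onto a closed convex set $N$. We set $\sgn0=1$. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. Throughout,
\[
\ell=\log\frac{4(k+1)}{\zeta},\qquad \Gamma(\tau)=\|\tau\|_1\sqrt\ell .
\]

\section{Main Results}\label{sec:main}

Subsection \ref{sub:recipe} presents the decoder and compares it with an arbitrary choice of weights. Subsection \ref{sub:transition} compares it with program \eqref{eq:oracle}. Subsection \ref{sub:lower} gives the lower bound.

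\subsection{A Recipe for Learning the Weights}\label{sub:recipe}

The decoder uses both the solution of a weighted program and the subgradients that certify its optimality.

\begin{definition}[Certified solution]\label{def:solution}
Let $\cK$ be non-empty, compact and convex, let $\lambda\in\R_+^{k+1}$, and let $\epsilon\ge0$. An $\epsilon$-solution of $\min_{\cK}F_\lambda$ is a point $x\in\cK$ together with vectors $s_0,\dots,s_k$ such that
\begin{align}
f_i(x')&\ge f_i(x)+\ip{s_i}{x'-x}-\epsilon &&\text{for all $i$ and all } x'\in\R^n,\label{eq:sola}\\
\Big\langle\sum_i\lambda_is_i,\,x-x'\Big\rangle&\le\epsilon &&\text{for all } x'\in\cK.\label{eq:solb}
\end{align}
\end{definition}

For $\epsilon=0$ these are the usual optimality conditions, so a $0$-solution always exists.

\begin{lemma}[Separation]\label{lem:separation}
Suppose that $\xs\in\cK$. Given an $\epsilon$-solution, put $\gamma_i=\ip{s_i}{x-\xs}$. Then $\|s_i\|\le1$ for all $i$, and for every $\tau\in\R_+^{k+1}$,
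\[
\ip\lambda\gamma\le\epsilon,\qquad \ip\tau\gamma\ge F_\tau(x)-F_\tau(\xs)-\epsilon\|\tau\|_1 .
\]
\end{lemma}
\begin{proof}
An affine minorant of a $1$-Lipschitz function has slope at most one. For the two inequalities, take $x'=\xs$ in \eqref{eq:solb} and \eqref{eq:sola}.
\end{proof}

The next lemma is a standard consequence of Fact \ref{fact:gordon}; compare \cite{OTH}. It shows that $F_\tau(x)-F_\tau(\xs)$ is positive at wrong solutions once the number of measurements is somewhat larger than $J(\tau)$.

\begin{lemma}[Growth]\label{lem:growth}
Fix $\tau$, and let $A'$ be an $m_1\times n$ standard normal matrix. With probability at least $1-e^{-\ell}$, every $h\in\R^n$ satisfies
\[
F_\tau(\xs+h)-F_\tau(\xs)\ge\Big(\sqrt{m_1-1}-\sqrt{J(\tau)}-\sqrt{2\ell}\Big)\|h\|-\|A'h\|.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:weights}.
\end{proof}

Together, the lemmas say that $\gamma$ separates failing weights $\lambda$ from good weights $\tau$. The vector $\gamma$ is unknown. But a new measurement vector, multiplied by the sign of its residual, has mean parallel to $x-\xs$. Its inner products with the $s_i$ therefore estimate a positive multiple of $\gamma$. This leads to Recipe \ref{rec:main}. The solver in the recipe is any measurable rule that uses only $A'$, $y'$, the weights and the known parameters.

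\begin{algorithm}[t]
\caption{Recovery without levels or weights}\label{rec:main}
\begin{algorithmic}[1]
\State Reserve the last $m_2=\lceil8(\ell+\log m)\rceil$ measurements.
\For{each $t\in\{1,2,4,\dots\}$ with $t\le m/4$ and $m_1:=m-m_2-t\ge1$}
\State Let $(A',y')$ be the first $m_1$ measurements, and $\cK=\{x:\|A'x-y'\|\le2\sigma\sqrt m,\ \|x\|\le2R\}$.
\State Set $\Sigma^{(0)}=0\in\R^{k+1}$.
\For{$j=1,\dots,t$}
\State Let $\lambda^{(j)}$ be the probability vector with $\lambda^{(j)}_i\propto\exp\big(\sqrt{\ell/t}\;\Sigma_i^{(j-1)}\big)$.
\State Find a $(\sigma/m)$-solution $\big(x^{(j)},s_0^{(j)},\dots,s_k^{(j)}\big)$ of $\min_{\cK}F_{\lambda^{(j)}}$.
\State Set $b^{(j)}=\sgn\big(\ip{a_{m_1+j}}{x^{(j)}}-y_{m_1+j}\big)\,a_{m_1+j}$.
\State Set $\Sigma_i^{(j)}=\Sigma_i^{(j-1)}+\ip{s_i^{(j)}}{b^{(j)}}$ for $0\le i\le k$.
\EndFor
\EndFor
\State Among all points $x^{(j)}$ from all runs, return one with the least Euclidean residual on the reserved measurements.
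\end{algorithmic}
\end{algorithm}

\begin{theorem}[Comparison with arbitrary weights]\label{th:weights}
Let $\tau\in\R_+^{k+1}$ be any weights, and write $J=J(\tau)$ and $\Gamma=\Gamma(\tau)$. If
\begin{equation}\label{eq:m}
m\ge J+C\Big[(J\Gamma^2)^{1/3}+\Gamma+\sqrt{J\ell}+\ell\Big],
\end{equation}
then, with probability at least $1-\zeta$, the output of Recipe \ref{rec:main} satisfies
\[
\|\hat x-\xs\|\le\frac{200\,\sigma m}{m-J}.
\]
In particular, $\hat x=\xs$ when $\sigma=0$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:weights}.
\end{proof}

The weights in Theorem \ref{th:weights} may be chosen with full knowledge of the signal, since the recipe never uses them.

\begin{proposition}[Running time]\label{prop:time}
Recipe \ref{rec:main} solves at most $m/2$ convex programs. For $\sigma>0$, it can be implemented in time polynomial in $n$, $m$, $k$ and $\log(2+R/\sigma+\|A\|_{\mathrm{op}})$.
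\end{proposition}
\begin{proof}
See Appendix \ref{app:time}.
\end{proof}

With noiseless data one may either solve the programs exactly, or run the recipe with an arbitrarily small $\sigma>0$. For polyhedral priors and $\sigma=0$, the programs are linear apart from the bounding ball.

\subsection{Phase Transition without the Levels}\label{sub:transition}

We now return to program \eqref{eq:oracle}. The next result involves only its statistical dimension, its condition number and the number of priors.

\begin{theorem}[Phase transition of the tuning-free decoder]\label{th:transition}
Assume that $\kappa<\infty$. Put $\delta=\delta(\cC)$ and $\chi=\kappa^2\ell/\delta$. If
\[
m\ge\delta\Big[1+C\big(\chi^{1/4}+\chi^{1/2}\big)\Big]+C\ell,
\]
then, with probability at least $1-\zeta$, the output of Recipe \ref{rec:main} satisfies $\|\hat x-\xs\|\le400\sigma m/(m-\delta)$.
\end{theorem}
\begin{proof}
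See Appendix \ref{app:transition}.
\end{proof}

\begin{remark}
Since $\ell\le\chi\delta$, the required number of measurements is $(1+o(1))\delta$ whenever $\chi\to0$. For the normalized $\ell_1$ norm in an orthonormal basis where the signal has $s$ non-zero coefficients of comparable size, the ratio $\|\xs\|/f_i(\xs)$ is of order $\sqrt{n/s}$. For the normalized nuclear norm of a $P\times P$ matrix with $r$ non-zero singular values of comparable size, it is of order $\sqrt{P/r}$. In the proportional regime, where $\kappa=O(1)$ and $\delta$ is of order $n$, the theorem therefore allows $\log k=o(n)$.
\end{remark}

\begin{remark}
The proof also applies to weights supported on a subfamily of the priors. So the theorem holds with the cone and the condition number of any subfamily, which the decoder need not know. Irrelevant or badly conditioned priors enter only through $\ell$.
\end{remark}

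\subsection{Limits of Efficient Decoders}\label{sub:lower}

The condition number does not appear in the threshold of program \eqref{eq:oracle}. We show that it must appear once the levels are withheld and computation is limited.

\begin{theorem}[Lower bound]\label{th:lower}
Let $k\ge C$, and let $\delta_0,\kappa_0>0$ satisfy $\min\{\delta_0,\kappa_0^2\log k\}\ge Ck$. Put
\[
\chi_0=\frac{\kappa_0^2\log k}{\delta_0},\qquad D=\delta_0\min\big\{\chi_0,\chi_0^{1/2}\big\}.
\]
There is a dimension $n\le\delta_0+D$ with the following property. Let $m\le\delta_0+cD$, and consider any decoder that makes at most $e^{\sqrt k}$ oracle calls. Then there is an instance with seminorm priors, $z=0$, $\|\xs\|\le n^3$,
\[
\delta(\cC)\le\inf_\tau J(\tau)\le\delta_0\qquad\text{and}\qquad\kappa\le\kappa_0,
\]
on which $\|\hat x-\xs\|>1$ with probability at least $0.9$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
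\end{proof}

\begin{corollary}\label{cor:iff}
Let $\delta_0\to\infty$, $\kappa_0\ge1$ and $\log^3(\delta_0\kappa_0)\le k=o(\delta_0)$. Require a polynomial-time decoder to have error at most one, with probability at least $1/2$, on all noiseless instances with $\delta(\cC)\le\delta_0$, $\kappa\le\kappa_0$ and $\|\xs\|\le n^3$, in every dimension $n$.
\begin{enumerate}
\item This is possible with $(1+o(1))\delta_0$ measurements if and only if $\kappa_0^2\log k=o(\delta_0)$.
\item If $\kappa_0^2\log k\ge\delta_0$, the number of measurements needed is $\delta_0+\Theta\big(\kappa_0\sqrt{\delta_0\log k}\big)$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the upper bounds, apply Theorem \ref{th:transition} and Proposition \ref{prop:time} with $\zeta=0.1$ and $\sigma=1/(400m)$. The required number of measurements is increasing in $\delta$ and $\kappa$. For the lower bounds, pass to a subsequence on which $\chi_0$ is bounded away from zero. Theorem \ref{th:lower} then applies. Its dimension satisfies $n\le2\delta_0\kappa_0$, so $e^{\sqrt k}$ eventually exceeds any fixed polynomial in $n$, $m$ and $k$.
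\end{proof}

\begin{remark}
The obstruction is computational. Let $\sigma=0$ and $m\ge J(\tau)+C(\sqrt{J(\tau)\ell}+\ell)$. By Lemma \ref{lem:growth}, with high probability $\xs$ is the only minimizer of $F_\lambda$ subject to the first $m-1$ equations, for all $\lambda$ near $\tau$. A wrong candidate almost surely violates the last equation, as observed in \cite{MSW}. A search through all rational weights therefore recovers the signal. On the instances of Theorem \ref{th:lower}, this slow decoder needs only $\delta_0+O(\sqrt{\delta_0\log k})$ measurements.
\end{remark}

\section{Examples and Applications}\label{sec:examples}

In the two applications below, the weights can be bounded directly, so no assumption on $\kappa$ is needed. We take $n\ge2$, $\sigma=0$ and $\zeta=1/n$.

\subsection{Phase Transition of Linear Inverse Problems with Symmetric Priors}

We treat two settings together.
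\begin{itemize}
\item \textit{Vectors.} Here $x\in\R^n$ and $P=n$. The group $\mathcal G$ permutes the coordinates, and $x^\downarrow\in\R^P$ lists the entries in non-increasing order.
\item \textit{Matrices.} Here $x\in\R^{P\times P}$ and $n=P^2$. The group $\mathcal G$ acts by $x\mapsto UxV$ with $U,V$ orthogonal, and $x^\downarrow\in\R^P$ lists the singular values in non-increasing order.
\end{itemize}
We run the recipe with the fixed priors
\begin{equation}\label{eq:kyfan}
f_j(x)=P^{-1/2}\big(x_1^\downarrow+\dots+x_j^\downarrow\big),\qquad 1\le j\le P,
\end{equation}
together with the linear function $f_0=-f_P$ for vectors, and $f_0=0$ for matrices. All of them are convex and $1$-Lipschitz.

\begin{theorem}[One decoder for all symmetric priors]\label{th:symmetric}
Let $\xs$ be any signal. Let $\cC'$ be the prior restricted cone at $\xs$ of any finite family of $\mathcal G$-invariant convex functions, which may take the value $+\infty$ but are finite at $\xs$. If
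\[
m\ge\delta(\cC')+C(n\log n)^{2/3},
\]
then Recipe \ref{rec:main} with the priors \eqref{eq:kyfan} returns $\xs$ with probability at least $1-1/n$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:symmetric}.
\end{proof}

\begin{remark}
The competitors include $\ell_1$ minimization with an $\ell_2$ norm constraint or a non-negativity constraint, as in \cite[Section V]{ZLL}. They also include box constraints and separable penalties designed for a known alphabet. The strongest competitor knows all the entries of $\xs$ up to their order, or its whole spectrum, and constrains $x$ to the convex hull of the orbit $\mathcal G\xs$. Even that program saves at most $O((n\log n)^{2/3})$ measurements over the decoder.
\end{remark}

\subsection{Phase Transition of Weighted $\ell_1$ Minimization with Unknown Blocks}

Weighted $\ell_1$ minimization benefits from a known partition of the coordinates into blocks with known sparsity levels \cite{KXAH,DJRV}. The recipe needs neither the partition nor the sparsity levels. Recall the transition curve of $\ell_1$ minimization,
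\[
\psi(\rho)=\inf_{\theta\ge0}\Big\{\rho(1+\theta^2)+(1-\rho)\,\E(|g_0|-\theta)_+^2\Big\},\qquad g_0\sim N(0,1).
\]

\begin{corollary}\label{cor:blocks}
Run Recipe \ref{rec:main} with one prior $\|x_B\|_1/\sqrt{|B|}$ for each interval $B\subseteq\{1,\dots,n\}$. Take any partition into $q\le n/\log^2n$ intervals, of sizes $n_1,\dots,n_q$. Let $\rho_b$ be the fraction of non-zero entries of $\xs$ in the $b$th interval. Then the recipe returns $\xs$ with probability at least $1-1/n$, provided that
\[
m\ge\sum_{b=1}^qn_b\,\psi(\rho_b)+C\big(qn^2\log^2n\big)^{1/3}.
\]
\end{corollary}
\begin{proof}
Give weight $\theta_b\sqrt{n_b}$ to the $b$th interval and weight zero to the intervals outside the partition. Then
\[
J(\tau)=\sum_bn_b\Big[\rho_b(1+\theta_b^2)+(1-\rho_b)\,\E(|g_0|-\theta_b)_+^2\Big].
\]
Since $\E(|g_0|-\theta)_+^2\le e^{-\theta^2/2}$, restricting each $\theta_b$ to $[0,\sqrt{2\log n}]$ increases the infimum by at most one. For such weights, the Cauchy--Schwarz inequality gives $\|\tau\|_1\le\sqrt{2qn\log n}$. Hence $\Gamma(\tau)\le C\sqrt{qn}\log n\le Cn$, and Theorem \ref{th:weights} applies.
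\end{proof}

The error term is $o(n)$ for up to $o(n/\log^2n)$ blocks.

\section{Conclusion}\label{sec:conclusion}

We showed that the phase transition of convex programs with multiple prior constraints can be reached in polynomial time without knowing the constraint levels, provided that $\kappa^2\log k=o(\delta)$. In the range of Corollary \ref{cor:iff} this condition is also necessary, and beyond it we found the order of the number of additional measurements. For symmetric priors, a single decoder competes with all programs up to $o(n)$ measurements.

Several questions remain open. When $\chi\to0$, our upper and lower bounds on the relative overhead are of orders $\chi^{1/4}$ and $\chi$, so the second-order term is not determined. The lower bound holds in the oracle model and does not exclude better algorithms for particular explicit priors. We have treated only Gaussian measurements, have not optimized the constants, and report no numerical experiments.

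\appendices

\section{Proof of Theorem \ref{th:weights}}\label{app:weights}

We first prove Lemma \ref{lem:growth}, then study one measurement and one run of the recipe, and finally combine the results.

\subsection{Proof of Lemma \ref{lem:growth}}

Let $p(h)=\max_{s\in S(\tau)}\ip sh$. This function is positively homogeneous, and $p(h)\le F_\tau(\xs+h)-F_\tau(\xs)$. For unit $h$, we have $p(h)-\ip gh\ge-\dist(g,S(\tau))$. Put $Z=\min_{\|h\|=1}[\|A'h\|+p(h)]$. Integrating Fact \ref{fact:gordon} and using $\E g_0=0$, we obtain
\[
\E Z\ge\E\|g'\|-\E\dist(g,S(\tau))\ge\sqrt{m_1-1}-\sqrt{J(\tau)}.
\]
The variable $Z$ is a $1$-Lipschitz function of $A'$. Gaussian concentration and homogeneity complete the proof.

\subsection{One Measurement}

\begin{lemma}\label{lem:sign}
Let $a\sim N(0,I_n)$, $h\in\R^n$, $u\in\R$, and $b=\sgn(\ip ah-u)\,a$. Then $\|\E b\|\le1$, and
\begin{equation}\label{eq:subg}
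\E\exp\ip p{b-\E b}\le\exp\big(2\|p\|^2\big)\quad\text{for all }p\in\R^n.
\end{equation}
If $h\ne0$, then $\E b=\sqrt{2/\pi}\,\exp\big(-u^2/(2\|h\|^2)\big)\,h/\|h\|$.
\end{lemma}
\begin{proof}
For unit $p$, we have $\E\ip pb\le\E|\ip pa|\le1$. Let $b'$ be an independent copy of $b$, and let $\varepsilon$ be an independent uniform sign. Then $\varepsilon b$ is standard normal. By Jensen's inequality, symmetry and the Cauchy--Schwarz inequality,
\[
\E e^{\ip p{b-\E b}}\le\E e^{\varepsilon\ip p{b-b'}}\le\E e^{2\ip p{\varepsilon b}}=e^{2\|p\|^2}.
\]
Finally, the component of $a$ orthogonal to $h$ is centered and independent of the sign. For the parallel component, use $\E[g_0\sgn(g_0-v)]=\sqrt{2/\pi}\,e^{-v^2/2}$ with $v=u/\|h\|$.
\end{proof}

\subsection{One Run of the Recipe}

Fix $t$. Let $\mathcal F_j$ be generated by the first $m_1+j$ rows of $A$. Then $\lambda^{(j)}$, $x^{(j)}$ and $s_i^{(j)}$ are $\mathcal F_{j-1}$-measurable. Conditionally on $\mathcal F_{j-1}$, Lemma \ref{lem:sign} applies to $b^{(j)}$ with $h=x^{(j)}-\xs$ and $u=z_{m_1+j}$. Define
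\[
\bar\gamma_i^{(j)}=\big\langle s_i^{(j)},\E[b^{(j)}\mid\mathcal F_{j-1}]\big\rangle\in[-1,1].
\]

\begin{lemma}\label{lem:regret}
Fix $\tau\in\R_+^{k+1}$. With probability at least $1-\zeta/2$, the following implication holds: if $\ip{\lambda^{(j)}}{\bar\gamma^{(j)}}\le1/t$ for all $j\le t$, then $\sum_{j\le t}\ip\tau{\bar\gamma^{(j)}}\le8\,\Gamma(\tau)\sqrt t$.
\end{lemma}
\begin{proof}
Put $\eta=\sqrt{\ell/t}$ and $W_j=\sum_i\exp(\eta\Sigma_i^{(j)})$. By \eqref{eq:subg} and then Hoeffding's lemma,
\[
\E[W_j\mid\mathcal F_{j-1}]\le W_{j-1}e^{2\eta^2}\sum_i\lambda_i^{(j)}e^{\eta\bar\gamma_i^{(j)}}\le W_{j-1}\exp\Big(\tfrac52\eta^2+\eta\ip{\lambda^{(j)}}{\bar\gamma^{(j)}}\Big).
\]
Dividing $W_j$ by the product of these exponential factors gives a non-negative supermartingale that starts at $k+1$. By Markov's inequality, with probability at least $1-\zeta/4$,
\[
\eta\max_i\Sigma_i^{(t)}\le\log W_t\le\ell+\tfrac52\eta^2t+\eta\sum_j\ip{\lambda^{(j)}}{\bar\gamma^{(j)}}.
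\]
Under the hypothesis of the implication, this gives $\max_i\Sigma_i^{(t)}\le3.5\sqrt{t\ell}+1$. Hence $\ip\tau{\Sigma^{(t)}}\le4.5\,\Gamma(\tau)\sqrt t$.

Next, $\|\sum_i\tau_is_i^{(j)}\|\le\|\tau\|_1$. By \eqref{eq:subg} and Chernoff's bound for martingales, with probability at least $1-e^{-\ell}\ge1-\zeta/4$,
\[
\sum_j\ip\tau{\bar\gamma^{(j)}}-\ip\tau{\Sigma^{(t)}}\le\|\tau\|_1\sqrt{8t\ell}\le3\,\Gamma(\tau)\sqrt t.
\]
Adding the two bounds proves the lemma.
\end{proof}

\subsection{Completion of the Proof}

\textit{Choice of the run.} Put $\Delta=m-J$. Since $m\le2\max\{J,\Delta\}$, condition \eqref{eq:m} with $C$ large implies
\begin{equation}\label{eq:Delta}
m\ge\Delta\ge100\max\big\{\sqrt{m\ell},\,(m\Gamma^2)^{1/3}\big\}.
\end{equation}
It follows that $\|\tau\|_1\le\Gamma\le m$, that $\Delta\ge10^4\ell$, and that $\Delta\ge100\log m$. In particular, $m_2+1\le\Delta/4$. Consider the run with $\Delta/8<t\le\Delta/4$. It has $m_1-1\ge J+\Delta/2$, so
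\[
\sqrt{m_1-1}-\sqrt J-\sqrt{2\ell}\ge\frac\Delta{4\sqrt m}-\sqrt{2\ell}\ge\frac\Delta{8\sqrt m}=:\mu.
\]
Assume that the events of Lemmas \ref{lem:growth} and \ref{lem:regret} occur for this run. Put $\rho=8\sigma\sqrt m/\mu=64\sigma m/\Delta$.

\textit{Some iterate is accurate.} Suppose that $h^{(j)}=x^{(j)}-\xs$ has norm greater than $\rho$ for every $j\le t$. We have $\xs\in\cK$ and $\|A'h^{(j)}\|\le3\sigma\sqrt m$. Let $\gamma_i^{(j)}=\ip{s_i^{(j)}}{h^{(j)}}$. Lemmas \ref{lem:separation} and \ref{lem:growth}, with $\epsilon=\sigma/m$, give
\[
\ip{\lambda^{(j)}}{\gamma^{(j)}}\le\frac\sigma m,\qquad
\ip\tau{\gamma^{(j)}}\ge\mu\|h^{(j)}\|-4\sigma\sqrt m\ge\frac\mu2\|h^{(j)}\|.
\]
Since $\|h^{(j)}\|>64\sigma$, Lemma \ref{lem:sign} shows that $\bar\gamma^{(j)}=c_j\gamma^{(j)}/\|h^{(j)}\|$ with $3/4\le c_j\le1$. Therefore
\[
\ip{\lambda^{(j)}}{\bar\gamma^{(j)}}\le1/t,\qquad\ip\tau{\bar\gamma^{(j)}}\ge3\mu/8.
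\]
Lemma \ref{lem:regret} now gives $\mu\sqrt t\le22\Gamma$. But \eqref{eq:Delta} gives $\mu\sqrt t>\Delta^{3/2}/(23\sqrt m)\ge43\Gamma$, a contradiction. So some iterate is within distance $\rho$ of $\xs$.

\textit{Selection.} There are at most $m/2$ candidates, and they are independent of the reserved rows $A''$. For fixed $h$, the chi-square tail bounds in \cite[Lemma 1]{LM} give
\[
\tfrac12\|h\|\le\|A''h\|/\sqrt{m_2}\le\tfrac32\|h\|
\]
except with probability $2e^{-m_2/8}$. These inequalities therefore hold for the errors of all candidates, except with probability $e^{-\ell}$. Comparing the selected candidate with the accurate one, we find
\[
\tfrac12\|\hat x-\xs\|-\sigma\le\tfrac32\rho+\sigma.
\]
Thus $\|\hat x-\xs\|\le200\sigma m/\Delta$. The total failure probability is at most $\zeta/2+2e^{-\ell}\le\zeta$.

\section{Proof of Proposition \ref{prop:time}}\label{app:time}

The values of $t$ sum to at most $m/2$, so it remains to compute $\epsilon$-solutions. We use the ellipsoid method with accuracy certificates \cite{NOR}, in the following form. Let $\cK$ be a compact convex set with a separation oracle. Suppose that it lies in a known ball of radius $2R$ and contains some ball of radius $\varrho$. Let $F$ be convex and $L$-Lipschitz, with oracle subgradients $F'$. In time polynomial in $n$ and $\log(2+R/\varrho+LR/\epsilon')$, the method returns points $u_l\in\cK$ and a probability vector $(p_l)$ such that
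\begin{equation}\label{eq:cert}
\sum_lp_l\ip{F'(u_l)}{u_l-x'}\le\epsilon'\quad\text{for all }x'\in\cK.
\end{equation}

The set $\cK$ in the recipe has an explicit separation oracle. It contains the ball about $\xs$ of radius $\min\{R,\sigma\sqrt m/\|A\|_{\mathrm{op}}\}$. Given $\lambda$ and $\epsilon$, set
\[
\eta=\min\Big\{\frac12,\frac\epsilon{8R(k+1)}\Big\},\qquad\lambda_i'=\lambda_i+\eta,\qquad\epsilon'=\eta\epsilon.
\]
Apply the method to $F=F_{\lambda'}$ with $F'=\sum_i\lambda_i'f_i'$. Define
\[
x=\sum_lp_lu_l,\qquad s_i=\sum_lp_lf_i'(u_l),\qquad\varphi_i(x')=\sum_lp_l\big[f_i(u_l)+\ip{f_i'(u_l)}{x'-u_l}\big].
\]
Each $\varphi_i$ is an affine minorant of $f_i$ with slope $s_i$, so $d_i:=f_i(x)-\varphi_i(x)\ge0$. By \eqref{eq:cert} and convexity, $\sum_i\lambda_i'\varphi_i(x')\ge F(x)-\epsilon'$ on $\cK$. Equivalently,
\[
\sum_i\lambda_i'd_i+\Big\langle\sum_i\lambda_i's_i,\,x-x'\Big\rangle\le\epsilon'\quad\text{for all }x'\in\cK.
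\]
Taking $x'=x$ gives $d_i\le\epsilon$, which proves \eqref{eq:sola}. Since $\cK$ has diameter at most $4R$, the left side of \eqref{eq:solb} is at most $\epsilon'+4R(k+1)\eta\le\epsilon$.

\section{Proof of Theorem \ref{th:transition}}\label{app:transition}

We need one weight vector with $J(\tau)$ close to $\delta$ and with small $\ell_1$ norm. The following lemma reduces this to a covering problem.

\begin{lemma}\label{lem:net}
Let $N$ be a closed convex cone and $\cT$ a finite set of weight vectors. Suppose that
\[
\P\Big\{\min_{\tau\in\cT}\dist\big(\Pi_Ng,S(\tau)\big)\le\epsilon\Big\}\ge\frac12.
\]
Then some $\tau\in\cT$ satisfies $\sqrt{J(\tau)}\le\sqrt{\delta(N^\circ)}+\epsilon+\sqrt{2\log(2|\cT|)}+1$.
\end{lemma}
\begin{proof}
For some $\tau\in\cT$, the variable $Z=\dist(\Pi_Ng,S(\tau))$ is at most $\epsilon$ with probability at least $1/(2|\cT|)$. It is a $1$-Lipschitz function of $g$. Gaussian concentration gives $\E Z\le\epsilon+\sqrt{2\log(2|\cT|)}$ and $(\E Z^2)^{1/2}\le\E Z+1$. Now take $L^2$ norms in $\dist(g,S(\tau))\le\dist(g,N)+Z$.
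\end{proof}

\textit{A bound for the weights.} Let $N=\cC^\circ$, and let $e$ be as in Definition \ref{def:kappa}. The cone $\cC$ contains a ray, so $\delta\ge1/2$. By Markov's inequality, with probability at least $1/2$ we have both $|\ip ge|\le2$ and $\dist(g,N)\le2\sqrt\delta$. By \eqref{eq:polar}, we can write $\Pi_Ng=\sum_i\nu_is_i$ with $\nu_i\ge0$ and $s_i\in\partial f_i(\xs)$. On the above event,
\[
\|\nu\|_1\le\kappa\ip{\Pi_Ng}e\le2\kappa(1+\sqrt\delta)\le\Lambda:=5\kappa\sqrt\delta.
\]

\textit{Covering.} Let $q=\lceil\Lambda/\sqrt\ell\rceil$. Let $\cT$ consist of the weights with $\|\tau\|_1\le\Lambda$ whose entries are multiples of $\Lambda/q$. Then $|\cT|\le(k+2)^q$. Following Maurey's argument \cite{PISIER}, draw $q$ independent vectors, each equal to $\Lambda s_i$ with probability $\nu_i/\Lambda$, and to zero with the remaining probability. Their average has mean $\Pi_Ng$ and mean squared deviation at most $\Lambda^2/q$. It always belongs to $S(\tau)$ for some $\tau\in\cT$. So Lemma \ref{lem:net} applies with $\epsilon=\Lambda/\sqrt q$.

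\textit{Conclusion.} Put $G=\kappa\sqrt{\delta\ell}+\ell$. We have $\epsilon^2\le5G$ and $\log(2|\cT|)\le q\ell\le5G$. Hence some $\tau$ satisfies
\[
J(\tau)\le\delta+C\big(\sqrt{\delta G}+G\big),\qquad\Gamma(\tau)\le5G.
\]
Note that $(JG^2)^{1/3}\le\sqrt{JG}+G$. Therefore, if $m-\delta$ is at least a large constant times $\sqrt{\delta G}+G$, then \eqref{eq:m} holds and $m-J(\tau)\ge(m-\delta)/2$. Finally, $G=\delta\chi^{1/2}+\ell$ and $\sqrt{\delta G}\le\delta(\chi^{1/4}+\chi^{1/2})$, because $\kappa\ge1$. The result follows from Theorem \ref{th:weights}.

\section{Proof of Theorem \ref{th:lower}}\label{app:lower}

The signal will contain a short \textit{key} $v$ and a long random part $u$. The prior $f_0$ reveals $u$ only at points that nearly point along the key. The levels of $f_1,\dots,f_k$ determine the key, whereas the measurements say little about it. We assume throughout that $k$ is large.

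\subsection{Construction}

Let $r=\lfloor\sqrt k\rfloor$ and $H=\frac r2\log\frac k{4r}$. Then
\[
\max\big\{200,\ 2\sqrt k,\ \tfrac18r\log k\big\}\le H\le k.
\]
By \cite[Lemma 10.12]{FR}, there are $M\ge(k/4r)^{r/2}=e^H$ subsets of $\{1,\dots,k\}$ of size $r$ whose pairwise intersections have size less than $r/2$. Let $e_1,\dots,e_M\in\R^k$ be their indicator vectors, normalized to unit length. The sets
\[
U_\theta=\{v\in\R^k:|\ip{e_\theta}v|>0.9\|v\|\}
\]
are pairwise disjoint, because $\|e_\theta\pm e_{\theta'}\|\le\sqrt3<1.8$ for $\theta\ne\theta'$.

Let $N=\lfloor c_1D\rfloor$, where the small absolute constant $c_1$ is chosen below. Note that
\begin{equation}\label{eq:D}
Ck\le\min\{\delta_0,\kappa_0^2\log k\}=\frac{D^2}{\kappa_0^2\log k}\le\min\{D,\delta_0\}.
\end{equation}
We take the constant $C$ of the theorem large in terms of $c_1$. In particular, $N\ge k$ and $\kappa_0\ge8$. For an integer $d\ge0$ chosen below, write
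\[
x=(x_0,v,u,w)\in\R\times\R^k\times\R^N\times\R^d,\qquad n=1+k+N+d.
\]
Put
\[
\alpha=\frac{\sqrt H}{10},\qquad\eta=\frac\alpha{50\sqrt N},\qquad\omega=\frac8{\kappa_0},\qquad X=\kappa_0N.
\]
Draw $u_1,\dots,u_M$ independently from $N(0,I_N)$. Let $\tilde u_\theta=u_\theta$ if $\|u_\theta\|\le2\sqrt N$, and $\tilde u_\theta=0$ otherwise. Define
\begin{align*}
\phi_0(x)&=0.9\|v\|+\eta\|u\|+2\eta\sqrt N\,|x_0|/X,\\
\phi_\theta(x)&=|\ip{e_\theta}v|+\eta\|u-(x_0/X)\tilde u_\theta\|,\qquad1\le\theta\le M,\\
f_0(x)&=\tfrac14\Big(\omega|x_0|+\max_{0\le\theta\le M}\phi_\theta(x)\Big),\\
f_i(x)&=\tfrac14|\omega x_0-v_i|,\qquad1\le i\le k.
\end{align*}
Since $\omega\le1$, $\eta\le1$ and $2\eta\sqrt N/X\le1/\kappa_0$, the priors are $1$-Lipschitz seminorms.

By the triangle inequality, $\phi_\theta(x)>\phi_0(x)$ implies $v\in U_\theta$. So this happens for at most one $\theta$. In that case the oracle uses a subgradient of $\phi_\theta$, and otherwise it uses a subgradient of $\phi_0$, in each case chosen by a fixed rule. Consequently:
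\begin{equation}\label{eq:local}
\text{the oracle's answer at $x$ depends on $u_\theta$ only if $v\in U_\theta$.}
\end{equation}

Finally, draw $\Theta$ uniformly from $\{1,\dots,M\}$ and $w^\star\sim N(0,nI_d)$, independently of everything else. The signal is
\[
\xs=(X,\ \alpha e_\Theta,\ u_\Theta,\ w^\star).
\]
Call the instance \textit{regular} if $\|u_\Theta\|\le2\sqrt N$ and $\|w^\star\|\le10n$. This has probability at least $0.98$.

\subsection{Parameters of a Regular Instance}

\textit{Norm.} Since $\kappa_0\le D\le2N/c_1$, we have $\|\xs\|\le Cn^2\le n^3$.

\textit{Condition number.} We have $\phi_\Theta(\xs)=\alpha$, while all the other pieces are at most $\phi_0(\xs)\le0.9\alpha+4\eta\sqrt N=0.98\alpha$. Also $\omega X>\alpha$. Hence
\begin{align*}
4\,\partial f_0(\xs)&=\big\{(\omega-\eta\ip p{u_\Theta}/X,\ e_\Theta,\ \eta p,\ 0):\|p\|\le1\big\},\\
4\,\partial f_i(\xs)&=\{(\omega,\ -\mathbf 1_i,\ 0,\ 0)\},\qquad1\le i\le k,
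\end{align*}
where $\mathbf 1_i$ is the $i$th coordinate vector of $\R^k$. In all these vectors the first coordinate lies in $[7/\kappa_0,9/\kappa_0]$. Taking $e=(1,0,0,0)$ in Definition \ref{def:kappa} gives $\kappa\le\kappa_0$.

\textit{Statistical dimension.} Let $\beta=\sqrt N/\eta=500N/\sqrt H$. Choose $\tau_0=4\beta$ and $\tau_i=4\beta(e_\Theta)_i$. The $v$ components cancel, so $S(\tau)$ consists of vectors $(\xi(p),0,\sqrt Np,0)$ with $\|p\|\le1$. Their first coordinates satisfy
\[
0\le\xi(p)\le\frac{18\beta\sqrt r}{\kappa_0}\le B:=\frac{C_1N}{\kappa_0\sqrt{\log k}},
\]
where the absolute constant $C_1$ does not depend on $c_1$. For a standard normal $g'\in\R^N$, we have $\E(\|g'\|-\sqrt N)_+^2\le\operatorname{Var}\|g'\|\le1$. Adding the contributions of the four components gives
\[
J(\tau)\le(2+2B^2)+k+1+d.
\]
Choose $c_1\le1$ with $2C_1^2c_1\le1/8$, and set $d=\lfloor\delta_0-k-3-2B^2\rfloor$. By \eqref{eq:D}, both $2B^2$ and $k+5$ are at most $\frac{c_1}8\min\{D,\delta_0\}$. It follows that
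\[
d\ge0,\qquad J(\tau)\le\delta_0,\qquad n\le\delta_0+D,\qquad d+N/2\ge\delta_0+c_1D/4.
\]
It now suffices to show that the decoder fails whenever $m\le d+N/2$.

\subsection{Failure of the Decoder}

\textit{Decoupling.} Consider a second experiment, with law $\P'$. The signal is unchanged, but the oracle is built with an independent copy of $u_\Theta$ in place of $u_\Theta$. Under $\P'$, the oracle is independent of $(A,\Theta,\xs)$. Say that the decoder \textit{hits} if it queries a point with $v\in U_\Theta$, and that it \textit{succeeds} if $\|\hat x-\xs\|\le1$. By \eqref{eq:local}, the two experiments agree until the first hit. Thus
\begin{equation}\label{eq:decouple}
\P\{\text{success}\}\le\P'\{\text{hit}\}+\P'\{\text{success}\}.
\end{equation}

\textit{Probability of a hit.} Split $A=[A_0,A_v,A_u,A_w]$ according to the components of $x$. Let $\mathbb Q$ be obtained from $\P'$ by omitting the term $b=\alpha A_ve_\Theta$ from $y$. Regard both as laws of $A$, $\Theta$, $y$, the oracle and the decoder's random seed. Under $\mathbb Q$, the queries are independent of $\Theta$, and each lies in at most one $U_\theta$. Hence
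\[
\mathbb Q\{\text{hit}\}\le e^{\sqrt k}/M\le e^{-H/2}.
\]
Given $(A,\Theta)$, the vector $y$ is Gaussian under both laws, with the same covariance $V=A_uA_u^T+nA_wA_w^T$. This matrix is almost surely invertible. The Kullback--Leibler divergence therefore satisfies
\[
2\,\mathrm{KL}(\P'\|\mathbb Q)=\E\,b^TV^{-1}b=\E\min\big\{\|u\|^2+\|w\|^2/n:\ A_uu+A_ww=b\big\}.
\]
We bound the minimum using the solution of least Euclidean norm. The vector $b\sim N(0,\alpha^2I_m)$ is independent of $[A_u,A_w]$. By the formula for the mean of an inverse Wishart matrix, that solution has mean squared norm $\alpha^2m/(N+d-m-1)$. Its $N+d$ coordinates are exchangeable, so each has second moment at most $\alpha^2/(N/2-1)\le4\alpha^2/N$. Consequently,
\[
2\,\mathrm{KL}(\P'\|\mathbb Q)\le(N+1)\,\frac{4\alpha^2}N\le5\alpha^2=\frac H{20}.
\]
The data processing inequality for the event of a hit now gives
\[
\P'\{\text{hit}\}\le\frac{\mathrm{KL}(\P'\|\mathbb Q)+\log2}{H/2}\le0.05+\frac2H\le0.06.
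\]

\textit{Probability of success in the second experiment.} Under $\P'$, condition on $A$, $\Theta$, $y$, the oracle and the seed. This fixes the output. The pair $(u_\Theta,w^\star)$ is then Gaussian on an affine subspace of dimension $\nu\ge N/2$, with variance at least one in every direction of that subspace. Its density there is at most $(2\pi)^{-\nu/2}$. A unit ball has volume at most $6$ in every dimension, so $\P'\{\text{success}\}\le0.01$.

By \eqref{eq:decouple}, $\P\{\text{success}\}\le0.07$. The random instance is independent of $A$ and is regular with probability at least $0.98$. Hence the success probability is less than $0.1$ on some regular instance. This proves the theorem with $c=c_1/4$.

\section{Proof of Theorem \ref{th:symmetric}}\label{app:symmetric}

\textit{The best symmetric program.} Let
\[
N=\big\{s:\ip s{\xs}\ge\ip sx\text{ for all }x\in\mathcal G\xs\big\}.
\]
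An invariant convex function is at most its value at $\xs$ on the convex hull of $\mathcal G\xs$. So $\cC'$ contains $\mathcal G\xs-\xs$, its polar is contained in $N$, and $\delta(N^\circ)\le\delta(\cC')$.

\textit{Subgradients of the weighted priors.} Let $w\in\R^P$ be non-increasing, and also non-negative in the matrix setting. Summation by parts shows that $x\mapsto\ip w{x^\downarrow}$ equals $F_{\tau(w)}$ for weights satisfying
\[
\|\tau(w)\|_1=\sqrt P\,(w_1-w_P+|w_P|)\le3\sqrt P\,\|w\|_\infty.
\]
The rearrangement inequality for vectors, and von Neumann's inequality for matrices, state that $\ip sx\le\ip{s^\downarrow}{x^\downarrow}$. Equality holds exactly when $s$ and $x$ are sorted by a common permutation, or have a simultaneous ordered singular value decomposition \cite{LEWIS}. Thus $s\in N$ exactly when $s$ and $\xs$ have such a common decomposition.

For $s\in N$, let $s[w]$ be obtained by replacing $s^\downarrow$ with $w$ in that decomposition. Then $s[w]\in N$. Moreover, $\ip{s[w]}x\le\ip w{x^\downarrow}$ for all $x$, with equality at $\xs$. So $s[w]\in S(\tau(w))$, and
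\begin{equation}\label{eq:sorted}
\dist\big(s,S(\tau(w))\big)\le\|s-s[w]\|=\|s^\downarrow-w\|.
\end{equation}

\textit{A bound for the projection.} Let $M=2\sqrt{\log(2n)}$ for vectors and $M=4\sqrt P$ for matrices. In both settings $M\sqrt P\le C\sqrt{n\log n}$. The vector $g$ lies in the convex set $Q=\{x:\|x^\downarrow\|_\infty\le M\}$ with probability at least $1/2$. This follows from a union bound for vectors, and from $\E\|g\|_{\mathrm{op}}\le2\sqrt P$ for matrices.

The projection $\Pi_Q$ clips the entries of $x^\downarrow$, so it maps $N$ into $N$. If $g\in Q$, it does not increase the distance to $g$. By uniqueness of the nearest point in $N$, the inclusion $g\in Q$ therefore implies $\Pi_Ng\in Q$.

\textit{Covering.} The monotone functions with values in $[0,1]$ have metric entropy at most $C/u$ at scale $u$, in $L^2$ of any probability measure \cite[Theorem 2.7.5]{VW}. Hence the admissible vectors $w$ with $\|w\|_\infty\le M$ have a Euclidean $\epsilon$-net $\mathcal W$, consisting of such vectors, with $\log|\mathcal W|\le CM\sqrt P/\epsilon$. By \eqref{eq:sorted}, Lemma \ref{lem:net} applies to $\cT=\{\tau(w):w\in\mathcal W\}$. With $\epsilon=(M\sqrt P)^{1/3}$, it gives weights such that
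\[
\sqrt{J(\tau)}\le\sqrt{\delta(\cC')}+C(n\log n)^{1/6},\qquad\|\tau\|_1\le C\sqrt{n\log n}.
\]
Since $\delta(\cC')\le n$ and $\ell\le C\log n$, we obtain
\[
J(\tau)\le\delta(\cC')+Cn^{2/3}\log^{1/6}n,\qquad\Gamma(\tau)\le C\sqrt n\log n.
\]
The bracket in \eqref{eq:m} is then $O((n\log n)^{2/3})$, and Theorem \ref{th:weights} completes the proof.

\end{document}
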